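# A complexity dichotomy for cluster identification in an earthquake model with hidden productivity

Claude

*Autonomous unpublished manuscript*

We study when earthquake clusters can be identified efficiently if any number of them may be active at once. The model is a space–time branching process with a Gaussian spatial kernel and unbounded magnitudes. The productivity of a quake is an observed mark times a hidden factor with a fixed law $H$.

If $H$ is log-concave, the Gibbs sampler on family trees mixes, on every catalog, in time polynomial in the number of quakes and the largest mark. If $H$ is any other law, declustering probabilities cannot be estimated on all catalogs to within a small constant in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. The hard catalogs contain simultaneous events. Their times can be made distinct when the time kernel is Lipschitz and vanishes at lag zero. The mixing theorem also covers log-concave offspring laws that are not Poisson mixtures.

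## 1. Introduction

A catalog records when and where events occurred, but not what caused them. Some arose spontaneously and the others were triggered by earlier events. To decluster the catalog is to compute, for each event, the conditional probability that it was spontaneous.

Wu [24] treated cluster identification as a filtering problem and obtained exact polynomial-time recursions when at most one cluster is active. He observed that a bounded number of active clusters can be handled similarly, and suggested that exact algorithms exist as long as the intensity depends on a small part of the history. In a seismic region or an epidemic, however, there is no natural bound on the number of overlapping clusters. This leaves the question of which models can still be declustered.

One such model is the epidemic-type aftershock sequence (ETAS) model [18]. Its offspring counts are Poisson, so the parents of different quakes are conditionally independent and the declustering probabilities are explicit [25]. Observed counts are much more variable. Aftershock productivity has been reported to be roughly exponential [20], and individual infectiousness is commonly modeled by a gamma variable [13]. Once productivity has a hidden random factor, the choice of a parent for one event affects the choice for the others.

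We classify the laws $H$ of this hidden factor, in the worst case over catalogs and assuming $\mathrm{NP}\ne\mathrm{RP}$. In the model of Section 2, declustering to any prescribed accuracy takes polynomial time exactly when $H$ is log-concave. The negative half assumes no density, moment or tail condition on $H$. It holds for one fixed model in the plane, with only the catalog as input. It uses large marks, and it uses tied times unless the time kernel is Lipschitz on the whole line. The positive half holds for general log-concave offspring laws.

The closest earlier result concerns topic models. Sontag and Roy [21] showed that posterior sampling under a Dirichlet prior is easy when its parameters are at least one and NP-hard when they are extremely small. Maennel [15] related exact inference in that model to the permanent. For linear Gaussian observations, hardness under a two-point prior comes from the Ising model; see [6]. These results concern particular priors, and the observation matrix is part of the input. For log-concave $H$, the idea in [21] of using continuous log-concave samplers [14] is available here too. It does not address the Gibbs sampler on trees, or offspring laws that are not Poisson mixtures.

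When each event has at most one child, family trees are matchings and the theorem of Jerrum and Sinclair [12] applies, as it does in target tracking [19]. The results on Holant measures in [7, 9] require $k!\,p(k)$ to be log-concave, where $p$ is the offspring law. This excludes every law whose variance exceeds its mean. We need only $p(k)$ to be log-concave. The step that removes the factorial is a Poincaré inequality for the coefficients of Lorentzian polynomials.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to common productivity laws, and Section 5 discusses their scope. The algorithms are in Appendix A and the proofs in Appendix B.

## 2. The model

### 2.1. Formulation

Quakes occur in a square $S\subset\mathbf R^2$ during $[0,T]$. Quake $i$ has location $u_i$, time $\tau_i$ and an observed mark $\kappa_i\ge1$. In the ETAS model the mark is an exponential function of the magnitude. Marks are independent, with a positive density on $[1,\infty)$. Each quake also carries an independent hidden factor $W_i$ with law $H$ on $[0,\infty)$. Given these factors, the intensity is

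$$
\lambda(u,t)=\gamma+\sum_i \kappa_iW_i\,g(t-\tau_i)\,\varphi(u-u_i). \tag{2.1}
$$

Here $\gamma>0$ is the background rate and $\varphi$ is the standard bivariate normal density. The time kernel $g\ge0$ is bounded, vanishes on $(-\infty,0]$, is continuous on $(0,\infty)$ and is not identically zero.

The model $(\gamma,g,H)$ is fixed. A *catalog* consists of $S$, $T$ and triples $(u_i,\tau_i,\kappa_i)$, $1\le i\le n$, all given by rational numbers. Tied times are allowed, and simultaneous quakes do not trigger each other. The *size* of a catalog is the length of its description plus $\max_i\kappa_i$.

**Definition 2.1.** *A law is log-concave if it is a point mass or has a log-concave density. A nonnegative sequence $q$ with $q(0)>0$ is log-concave if its support is an interval and $q(k)^2\ge q(k-1)q(k+1)$ for all $k\ge1$.*

### 2.2. The declustering equations

Put

$$
a_i=\kappa_i\int_0^{T-\tau_i}g(t)\,dt\int_S\varphi(u-u_i)\,du,\qquad 
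b_{ij}=\frac{\kappa_i\,g(\tau_j-\tau_i)\,\varphi(u_j-u_i)}{\gamma}.
$$

Apart from the mark densities and the factor $\gamma^ne^{-\gamma|S|T}$, the likelihood is

$$
L=\int\prod_{j=1}^n\Big(1+\sum_i b_{ij}W_i\Big)\prod_{i=1}^ne^{-a_iW_i}H(dW_i). \tag{2.2}
$$

Let $\sigma_j$ be the parent of quake $j$, with $\sigma_j=0$ for a background quake. Call $\sigma$ a *forest*, and let $d_i=\#\{j:\sigma_j=i\}$. Expanding (2.2) gives $L=\sum_\sigma\pi(\sigma)$, where

$$
\pi(\sigma)=\prod_{j:\,\sigma_j\neq0}b_{\sigma_jj}\ \prod_{i=1}^n d_i!\,q_i(d_i) \tag{2.3}
$$

and

$$
q_i(k)=\frac1{k!}\int w^ke^{-a_iw}H(dw). \tag{2.4}
$$

The conditional law of the forest is $\pi/L$. The *declustering probability* of quake $j$ is

$$
p_j=P(\sigma_j=0\mid\text{catalog})=E\Big[\Big(1+\sum_ib_{ij}W_i\Big)^{-1}\,\Big|\,\text{catalog}\Big]. \tag{2.5}
$$

Formula (2.3) holds beyond the model (2.1). Suppose quake $i$ has $k$ children in the observation window with probability $q_i(k)$, placed independently according to some density. Then (2.3) applies with $b_{ij}$ equal to that density at quake $j$, divided by the background rate there.

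## 3. Solution of the declustering problem

The *Gibbs sampler* picks $j$ uniformly and detaches it from its parent. It then redraws $\sigma_j$, giving weight $1$ to the background and weight $b_{ij}(d_i+1)q_i(d_i+1)/q_i(d_i)$ to parent $i$.

**Theorem 3.1.** *In (2.3), let $b_{ij}\ge0$ be arbitrary and let $q_1,\dots,q_n$ be log-concave sequences. Put*

$$
\omega=\max\Big\{1,\ \max_{i,j}b_{ij}\,q_i(1)/q_i(0)\Big\}.
$$

*The Gibbs sampler has spectral gap at least $(2n\omega)^{-C}$, where $C$ is an absolute constant. Given the numbers $b_{ij}$ and $q_i(k)$, $k\le n$, each of the following takes a number of arithmetic operations polynomial in $n$, $\omega$ and $1/\varepsilon$:*

1. *drawing a forest from a law within total variation distance $\varepsilon$ of $\pi/L$;*
2. *estimating $p_j$ to within $\varepsilon$, with probability at least $3/4$;*
3. *estimating $L$ with relative error at most $\varepsilon$, with probability at least $3/4$.*

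The converse concerns the fixed model (2.1).

**Theorem 3.2.** *Fix $\gamma$ and $g$ as in Section 2.1, and let $H$ be any law on $[0,\infty)$ that is not log-concave. There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in the size of the catalog performs any one of tasks 1–3 with $\varepsilon=\varepsilon_0$ on all catalogs. If $g$ is Lipschitz on $\mathbf R$, this remains true for catalogs with distinct times and distinct locations.*

**Corollary 3.3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Suppose that in the model (2.1) the numbers $b_{ij}$ and the ratios $q_i(k+1)/q_i(k)$ can be evaluated to any number of digits in polynomial time. Then the declustering probabilities of all catalogs can be estimated to within $\varepsilon$, in randomized time polynomial in the size and $1/\varepsilon$, if and only if $H$ is log-concave.*

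Theorem 3.1 rests on the following inequality. For a finite set $I$, write $\Delta_n=\{d\in\mathbf N^I:\sum_i d_i=n\}$, and let $e_i$ be the unit vectors.

**Proposition 3.4.** *Let $n\ge2$ and $\alpha:\Delta_n\to[0,\infty)$. Suppose that the support of $\alpha$ is connected by the moves $d\mapsto d-e_i+e_k$. Suppose also that for each $\zeta\in\Delta_{n-2}$ the matrix $(\alpha(\zeta+e_i+e_k))_{i,k}$ has at most one positive eigenvalue. Then for every function $F$,*

$$
\min_c\sum_{d\in\Delta_n}\alpha(d)\big(F(d)-c\big)^2\le 2n^2\sum_{\eta\in\Delta_{n-1}}\min_c\sum_i\alpha(\eta+e_i)\big(F(\eta+e_i)-c\big)^2. \tag{3.1}
$$

The hypotheses hold whenever $\sum_d\alpha(d)x^d/d!$ is a Lorentzian polynomial [5]. Rapid mixing is known for the weights $\alpha(d)/d!$; see [1, 10], and [8] for a recent use of such polynomials in counting. Inequality (3.1) concerns the weights without the factorials. The case $\alpha\equiv1$ corresponds to the zero-range process studied by Morris [17], and with $|I|=2$ it shows that the order $n^2$ is sharp. Our proof uses the Bochner method of [4].

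The proof of Theorem 3.2 starts by showing that suitably placed groups of small quakes impose quadratic weights on the hidden factors. Sums of many factors then act as Gaussian variables, which can be tied together to carry one real number $x$. Any failure of log-concavity gives $x$ a symmetric double-well potential. The wells encode the vertices of a planar vertex cover problem.

## 4. Application to earthquake and epidemic models

For the model (2.1), the theorems give the following worst-case classification.

| Hidden factor | Offspring law, given the mark | Declustering |
|---|---|---|
| Constant (ETAS) | Poisson | Explicit |
| Exponential | Geometric | Polynomial time |
| Gamma, shape at least 1 | Negative binomial | Polynomial time |
| Uniform or truncated normal | Mixed Poisson | Polynomial time |
| Gamma, shape below 1 | Negative binomial | Hard |
| Lognormal or Pareto | Heavy-tailed | Hard |
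| Any nondegenerate law with an atom | Mixed Poisson | Hard |

The exponential productivity law of [20] lies on the boundary of the tractable class. The gamma shape of about $0.16$ estimated for SARS in [13] lies outside it. The last row includes the model in which each event is secretly either sterile or fertile, an analogue of Wu's normal and abnormal events. Hardness does not need heavy tails: a smooth density on $[1,2]$ is hard if its logarithm fails to be concave anywhere.

Theorem 3.1 also covers offspring laws outside (2.1), such as binomial and discrete uniform laws. Bernoulli offspring give chains like those of the domino model mentioned in [24], with any number of chains active.

## 5. Discussion

The intensity (2.1) uses the same portion of the history for every $H$. What separates the easy cases of approximate declustering from the hard ones is the shape of the productivity law.

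The constant $\varepsilon_0$ must depend on $H$. If $H$ is supported in $[1,1+\delta]$, then by (2.5) the ETAS formula already gives every $p_j$ to within $\delta$.

The hard catalogs are artificial, and we make no claim of hardness for typical realizations. The reduction also needs marks that grow with the catalog, so we do not claim that log-concavity is necessary when marks are bounded. For a kernel with a jump at zero, such as the unsmoothed Omori law, hardness is proved only with tied times. Finally, the exponent in Theorem 3.1 is large, and we have not tried to reduce it.

## Appendix A: Declustering probabilities and the likelihood

We derive tasks 1–3 from the spectral gap in Theorem 3.1.

First we normalize. If $q_i(1)>0$, replace $q_i(k)$ by $q_i(k)q_i(0)^{k-1}/q_i(1)^k$ and $b_{ij}$ by $b_{ij}q_i(1)/q_i(0)$. If $q_i(1)=0$, set $q_i(0)=1$ and $b_{ij}=0$. This divides $\pi$ by the known constant $\prod_iq_i(0)$. By log-concavity we may therefore assume

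$$
1=q_i(0)\ge q_i(1)\ge q_i(2)\ge\cdots,\qquad b_{ij}\le\omega. \tag{A.1}
$$

The weights in a Gibbs update add up to at most $1+\omega\sum_i(d_i+1)\le2n\omega$. Hence

$$
P(\sigma_j=0\mid\sigma_l,\ l\ne j)\ge(2n\omega)^{-1}. \tag{A.2}
$$

In particular, the forest $\sigma\equiv0$ has probability at least $(2n\omega)^{-n}$. The Gibbs sampler is an average of orthogonal projections, so its spectrum is nonnegative. Started at $\sigma\equiv0$, it is within $\varepsilon$ of equilibrium after $(2n\omega)^C[n\log(2n\omega)+\log(1/\varepsilon)]$ steps. This gives task 1, and averaging independent runs gives task 2.

For task 3, note that after normalization

$$
L^{-1}=\prod_{j=1}^nP(\sigma_j=0\mid\sigma_1=\dots=\sigma_{j-1}=0).
$$

Conditioning on $\sigma_l=0$ is the same as setting $b_{il}=0$ for all $i$, so Theorem 3.1 applies to each conditional law. By (A.2), polynomially many runs estimate all the factors with relative error $\varepsilon/(4n)$. Their product gives the required estimate.

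## Appendix B: Proofs

### B.1. Rapid mixing

**Proof of Proposition 3.4.** Terms of zero weight are omitted throughout. Let $r(0)=0$ and $r(k)=1+(k-1)/n^2$ for $k\ge1$. Put

$$
R(d)=\prod_i\prod_{k=1}^{d_i}r(k),\qquad \nu(d)=\alpha(d)/R(d).
$$

Then $1\le R(d)\le e^{1/2}<2$ whenever $\sum_id_i\le n$.

For $\eta\in\Delta_{n-1}$, let $\bar F(\eta)$ be the mean of $F(\eta+e_i)$ with weights $\alpha(\eta+e_i)$. Define

$$
G_i(d)=F(d)-\bar F(d-e_i),\qquad \mathcal LF(d)=\sum_ir(d_i)G_i(d).
$$

We have $\nu(d)r(d_i)=\alpha(d)/R(d-e_i)$. So if $G_i'$ is built in the same way from a second function $F'$, then

$$
\langle F',\mathcal LF\rangle_\nu=\sum_\eta\frac1{R(\eta)}\sum_i(\alpha G_i'G_i)(\eta+e_i)=\sum_d\nu(d)\sum_ir(d_i)G_i'(d)G_i(d). \tag{B.1}
$$

Thus $\mathcal L$ is self-adjoint and nonnegative. By connectedness, its kernel consists of the constants.

Now expand $\|\mathcal LF\|_\nu^2$. In the diagonal terms write

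$$
r(d_i)^2=r(d_i)r(d_i-1)+r(d_i)[r(d_i)-r(d_i-1)].
$$

This gives

$$
\|\mathcal LF\|_\nu^2=\sum_{\zeta\in\Delta_{n-2}}\frac1{R(\zeta)}\sum_{i,k}(\alpha G_iG_k)(\zeta+e_i+e_k)+\sum_d\nu(d)\sum_ir(d_i)[r(d_i)-r(d_i-1)]G_i(d)^2. \tag{B.2}
$$

The second sum is at least $n^{-2}\langle F,\mathcal LF\rangle_\nu$. We claim that each $\zeta$ contributes a nonnegative amount to the first.

Fix $\zeta$ and write $A_{ik}=\alpha(\zeta+e_i+e_k)$, $F_{ik}=F(\zeta+e_i+e_k)$ and $m_i=\bar F(\zeta+e_i)$. We may assume $A\ne0$. After subtracting a constant from $F$, we may also assume $\sum A_{ik}F_{ik}=0$. Since $\sum_kA_{ik}(F_{ik}-m_i)=0$ for every $i$, we get $m^\top A\mathbf 1=0$ and

$$
\sum_{i,k}A_{ik}(F_{ik}-m_i)(F_{ik}-m_k)=\sum_{i,k}A_{ik}(F_{ik}-m_i-m_k)^2-m^\top Am.
$$

The matrix $A$ has at most one positive eigenvalue and $\mathbf 1^\top A\mathbf 1>0$. Therefore $m^\top Am\le0$, which proves the claim.

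It follows that every nonzero eigenvalue of $\mathcal L$ is at least $n^{-2}$, so

$$
\min_c\sum_d\nu(d)(F(d)-c)^2\le n^2\langle F,\mathcal LF\rangle_\nu .
$$

Combining this with (B.1) and $1\le R\le2$ gives (3.1). $\square$

**Proof of Theorem 3.1.** By Appendix A it remains to bound the gap, and we may assume (A.1) and $n\ge2$. Let $f$ be a function of the forest. Write $\sigma^j$ for $\sigma$ with quake $j$ moved to the background, and put

$$
\mathcal D=\sum_\sigma\pi(\sigma)\sum_j\big(f(\sigma)-f(\sigma^j)\big)^2,\qquad 
\mathcal E=\frac1n\sum_j\sum_\sigma\pi(\sigma)\operatorname{Var}(f\mid\sigma_l,\ l\ne j).
$$

Thus $\mathcal E/L$ is the Dirichlet form of the Gibbs sampler. By (A.2),

$$
\mathcal D\le2n^2\omega\,\mathcal E. \tag{B.3}
$$

*Step 1: the offspring counts.* Let $I=\{0,\dots,n\}$, where $d_0$ counts the background quakes. Let $\Omega_d$ be the set of forests with count vector $d\in\Delta_n$, and let $\alpha(d)=\pi(\Omega_d)$. Put $b_{0j}=1$ and $q_0(k)=1/k!$. Then

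$$
\alpha(d)=\operatorname{per}(B_d)\prod_{i\in I}q_i(d_i),
$$

where the matrix $B_d$ contains $d_i$ copies of the row $(b_{ij})_j$.

We use Alexandrov's inequality for permanents [23]. It says that if $n-2$ rows are fixed and nonnegative, the permanent, as a symmetric bilinear form in the other two rows, has at most one positive eigenvalue. So for $\zeta\in\Delta_{n-2}$ the matrix $\Pi_{ik}=\operatorname{per}(B_{\zeta+e_i+e_k})$ has at most one.

If some $q_i(\zeta_i)$ is zero, the matrix $(\alpha(\zeta+e_i+e_k))$ vanishes. Otherwise it is a positive multiple of the matrix with entries

$$
v_iv_k\Pi_{ik}-\mathbf 1_{\{i=k\}}\Pi_{ii}\Big(v_i^2-\frac{q_i(\zeta_i+2)}{q_i(\zeta_i)}\Big),\qquad v_i=\frac{q_i(\zeta_i+1)}{q_i(\zeta_i)}.
$$

The subtracted diagonal is nonnegative by log-concavity, so this matrix also has at most one positive eigenvalue. The support of $\alpha$ is connected, because quakes can be moved to the background one at a time.

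Let $F(d)$ be the $\pi$-mean of $f$ on $\Omega_d$, and write $d^i=d-e_i+e_0$. Apply Proposition 3.4, choosing $c=F(\eta+e_0)$ on its right side. This gives

$$
\min_c\sum_d\alpha(d)(F(d)-c)^2\le2n^2\sum_d\sum_{i\ge1:\,d_i\ge1}\alpha(d)\big(F(d)-F(d^i)\big)^2. \tag{B.4}
$$

*Step 2: matchings.* We use the monomer–dimer theorem of Jerrum and Sinclair [12]. Take a graph with at most $2n$ vertices and edge activities at most $\Lambda$, where $\Lambda\ge1$. Let $\mu(M)$ be proportional to the product of the activities in the matching $M$. Their reversible chain, which adds, deletes or slides one edge, has spectral gap at least $(2n\Lambda)^{-C}$ for an absolute constant $C$.

The equilibrium flow between two matchings is at most the smaller of their weights. Two matchings related by a slide become equal when one edge is deleted from each. Hence, for an absolute constant $C'$ and every function $\phi$,

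$$
\min_c\sum_M\mu(M)(\phi(M)-c)^2\le(2n\Lambda)^{C'}\sum_M\mu(M)\sum_{e\in M}\big(\phi(M)-\phi(M-e)\big)^2. \tag{B.5}
$$

Let $\theta=1/(2n)$ and fix $d$ with $\alpha(d)>0$. Form a bipartite graph with $d_i$ copies of each parent $i\ge1$ on one side and the $n$ quakes on the other. Give an edge from a copy of $i$ to $j$ the activity $b_{ij}/\theta\le2n\omega$. A matching determines a forest, with the unmatched quakes in the background.

Scale the matching weights by $\prod_{i\ge1}\theta^{d_i}q_i(d_i)$. A forest with counts $d_i'\le d_i$, $i\ge1$, comes from $\prod_{i\ge1} d_i!/(d_i-d_i')!$ matchings. Its total weight is therefore

$$
\mu_d(\sigma)=\pi(\sigma)\prod_{i\ge1}\binom{d_i}{d_i'}\theta^{d_i-d_i'}\frac{q_i(d_i)}{q_i(d_i')}.
$$

These measures have three properties.

(a) On $\Omega_d$ we have $\mu_d=\pi$.

(b) By (A.1) and the negative binomial series,

$$
\sum_d\mu_d(\sigma)\le\pi(\sigma)\prod_{i\ge1}(1-\theta)^{-d_i'-1}\le(1-\theta)^{-2n}\pi(\sigma)\le4\pi(\sigma).
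$$

(c) If $d_i\ge1$, then $\mu_d$ is proportional to $\pi$ on $\Omega_{d^i}$, and its mass there is at least $\alpha(d)/(2n^2\omega)$. To see this, put $s=d_iq_i(d_i)/q_i(d_i-1)$. The mass equals $\theta s\,\alpha(d^i)$. Every forest in $\Omega_d$ arises by attaching a background quake of a forest in $\Omega_{d^i}$ to $i$, so $\alpha(d)\le n\omega s\,\alpha(d^i)$.

*Step 3: combining the bounds.* Let $c_d$ be the $\mu_d$-mean of $f$, and let $V_d=\sum_\sigma\mu_d(\sigma)(f(\sigma)-c_d)^2$. By (B.5) and (b),

$$
\sum_dV_d\le4(4n^2\omega)^{C'}\mathcal D. \tag{B.6}
$$

By (a), $\sum_{\sigma\in\Omega_d}\pi(\sigma)(f(\sigma)-F(d))^2\le V_d$. By (a), (c) and Jensen's inequality on the disjoint sets $\Omega_d$ and $\Omega_{d^i}$,

$$
\alpha(d)\big(F(d)-F(d^i)\big)^2\le2\alpha(d)\big[(F(d)-c_d)^2+(F(d^i)-c_d)^2\big]\le4n^2\omega V_d.
$$

Split the variance of $f$ into its parts within and between the sets $\Omega_d$, and use (B.4). We obtain

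$$
\min_c\sum_\sigma\pi(\sigma)(f(\sigma)-c)^2\le(1+8n^5\omega)\sum_dV_d.
$$

Together with (B.6) and (B.3), this is the required gap. $\square$

### B.2. Hardness

Let $H$ be a law that is not log-concave. From now on, constants may depend on the model. After a rational change of time scale we may assume $g(1)>0$. Define

$$
\bar H(dw)=z^{-1}e^{-w}H(dw),\qquad z=\int e^{-w}H(dw).
$$

This law has exponential tails and is not log-concave. In particular, it has positive variance.

A *network* is a finite set of sites of the triangular lattice with unit spacing, together with some edges joining neighboring sites. Each site $i$ carries one or more independent variables with law $\bar H$, whose sum is $U_i$. A distinguished site carries a single variable $W_*$. The network has an energy

$$
Q(W)=\sum_{e=\{i,j\}}J_e\,(c_iU_i+c_jU_j-y_e)^2,\qquad c_*=1,
$$

and we write $Z(F)=E[Fe^{-Q}]$. The network is *$B$-bounded* if it has at most $B$ variables, all $J_e$ and $c_i$ lie in $[1/B,B]$, all $|y_e|\le B$, and $Z(1)\ge e^{-B}$.

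**Lemma B.1.** *For every $B$-bounded network there is a catalog of size polynomial in $B$ containing a quake, the probe, whose declustering probability is*

$$
(1+o(1))\,\frac{Z(1)}{Z(1+W_*)}\qquad(B\to\infty).
$$

*Up to a fixed positive factor, the ratio of the likelihoods without and with the probe has the same form. If $g$ is Lipschitz on $\mathbf R$, the times and the locations can be taken distinct.*

**Proof.** Let $\mu=B^{C_0}$, with $C_0$ a large constant. Dilate the lattice by a factor $D$, and keep measuring distances in lattice units. Put

$$
\rho(r)=\frac{g(1)}{2\pi\gamma}\,e^{-D^2r^2/2}.
$$

Choose $D$, $r_1$ and $r_2$ so that

$$
\rho(1/2)=\mu^{-1.99},\qquad\rho(r_1)=\mu^{-2.01},\qquad\rho(r_2)=\mu^{-1}.
$$

For fixed $r$ we then have $\rho(r)=\mu^{-7.96r^2+o(1)}$. Hence $r_1\to0.5025\ldots$, and $r_2<r_1$.

Take $T=2$ and write $a=\int_0^2g$. For each variable at site $i$, place a quake at that site at time $0$, with mark $\mu c_i$. The remaining quakes occur at time $1$ and have mark $1$. They are placed as follows, with counts rounded to integers.

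* At the midpoint of each edge $e$, put $M_e=2J_e\mu^{1.98}$ quakes.
* At distance $r_1$ from each site $i$, toward the center of an adjacent lattice triangle, put $M_i$ quakes, where
$$
M_i=\mu^{1.01}\Big[a\mu-\frac1{c_i}+\sum_{e\ni i}2J_e\big(y_e-\mu^{0.99}\big)\Big]=(a+o(1))\mu^{2.01}.
$$
* At distance $r_2$ from the distinguished site, in the same direction, put the probe.

Let $S$ contain all the quakes with a margin of at least $\mu$. Losses at its boundary are then exponentially small in $\mu$.

Each quake at time $1$ is assigned to one site, or to the two ends of an edge. Its squared distance from any other site is at least $1+r_1^2-\sqrt3\,r_1$, which exceeds $0.38$ for large $B$. At such distances $\rho\le\mu^{-3.02}$.

The hidden factors of the quakes at time $1$ integrate out of (2.2) as constants. Let $W$ be the vector of factors at time $0$, let $|W|$ be its sum, and put $Y_i=c_iU_i$. Without the probe, the integrand of (2.2) is $e^{\ell(W)}$, where

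$$
\ell(W)=\sum_j\log(1+x_j)-a\mu\sum_iY_i,\qquad x_j=\mu\sum_i\rho(r_{ij})Y_i.
$$

Here $r_{ij}$ is the distance from site $i$ to quake $j$. The boundary losses are omitted for now and restored at the end.

Suppose $|W|\le B^5$. There are $B^{O(1)}\mu^{2.01}$ quakes, and the sites not assigned to $j$ contribute at most $B^6\mu^{-2.02}$ to $x_j$. Dropping these contributions changes $\ell$ by at most $B^{O(1)}\mu^{-0.01}$. With errors of the same order, Taylor's formula shows that the group on the edge $e=\{i,j\}$ contributes

$$
2J_e\mu^{0.99}(Y_i+Y_j)-J_e(Y_i+Y_j)^2,
$$

and that the group of site $i$ contributes $M_i\mu^{-1.01}Y_i$. The powers of $B$ here do not depend on $C_0$. By the choice of $M_i$, for large $C_0$,

$$
\ell(W)=Q(0)-Q(W)-|W|+o(1)\qquad\text{uniformly on }|W|\le B^5. \tag{B.7}
$$

On the same set, the probe multiplies the integrand by $(1+o(1))(1+W_*)$. Its factor is everywhere at most $1+|W|$.

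Since $Q(0)\le3B^4$, equation (B.7) gives $\ell\le-|W|/2$ on $|W|=B^5$. The function $\ell$ is concave and $\ell(0)=0$, so

$$
\ell(W)\le-|W|/2\qquad\text{whenever }|W|\ge B^5. \tag{B.8}
$$

The same bound holds for $Q(0)-Q(W)-|W|$. Thus the region $|W|>B^5$ contributes at most $(1+B^5)e^{-B^5/2}$ to each of the integrals being compared. This is negligible, because for $F=1$ and $F=1+W_*$,

$$
\int F\,e^{Q(0)-Q(W)-|W|}\,H^{\otimes v}(dW)=e^{Q(0)}z^vZ(F)\ge z^Be^{-B},
$$

where $v$ is the number of variables. Formula (2.5) now gives the declustering probability. The likelihood ratio follows in the same way, its fixed factor coming from the integral over the probe's own hidden variable.

It remains to check stability. Changing the group sizes by $O(1)$ does not affect (B.7). Next restore the boundary losses and move the locations and marks by at most $\mu^{-C_1}$. If $g$ is Lipschitz on $\mathbf R$, move the times by that amount too. Every $a_i$ and $b_{ij}$ changes by at most $\mu^{O(1)-C_1}$. The integrand of (2.2) therefore changes by a factor between $\exp(\pm\delta\sum_iW_i)$, where $\delta=\mu^{O(1)-C_1}$ and the sum runs over all quakes.

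For large $C_1$ this changes the integrals by a factor $1+o(1)$. For the quakes at time $0$ this follows from (B.7) and (B.8). For those at time $1$ it holds because their $a_i$ are bounded away from zero. The catalog can thus be made rational and, for Lipschitz $g$, free of ties. $\square$

**Lemma B.2.** *There are $J_0,\beta,x_0>0$ and $y_0\in\mathbf R$ with the following properties. Put*

$$
h(y)=\int e^{-J_0(w-y)^2}\bar H(dw),\qquad V(x)=h(y_0-x)\,h(y_0+x)\,e^{-\beta x^2}.
$$

*Then for some $c>0$ and some integer $\nu\ge1$,*

$$
V(x)\le V(x_0)\exp\big(-c\min\{1,\big||x|-x_0\big|\}^\nu\big)\qquad\text{for all }x. \tag{B.9}
$$

*Moreover, the function*

$$
\psi(x)=\frac1{h(y_0-x)}\int(1+w)\,e^{-J_0(w+x-y_0)^2}\bar H(dw)
$$

*is smooth and strictly decreasing, and $V\le\psi V\le Ce^{-\beta x^2}$.*

**Proof.** As $J_0\to\infty$, the law with density proportional to $h$ converges weakly to $\bar H$. Log-concave laws are closed under weak convergence [3], so we can fix $J_0$ for which $h$ is not log-concave. Since $h$ is positive and continuous, there are $y_0$ and $x_1$ with

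$$
h(y_0-x_1)\,h(y_0+x_1)>h(y_0)^2.
$$

Hence $0$ does not maximize $V$ when $\beta$ is small.

The function $\beta\mapsto\max_x\log V(x)$ is convex, and $-x^2$ is a subgradient of it for every maximizer $x$. Choose a small $\beta>0$ at which it is differentiable. As $V$ is even, its maximizers are then exactly two points $\pm x_0$, with $x_0>0$.

The function $V$ is real analytic and tends to zero at infinity. So $V(x_0)-V$ vanishes to finite order at $\pm x_0$ and is bounded away from zero outside neighborhoods of these points. This gives (B.9).

Finally, $\psi'(x)$ is $-2J_0$ times the variance of a nondegenerate law. The bounds on $\psi V$ hold because $h\le1$ and $\bar H$ has finite mean. $\square$

**Lemma B.3.** *Let $P\to\infty$ and $t\ge P^5$. Let $Q\ge0$ be a quadratic polynomial in at most $P$ variables, with coefficients bounded by $P$. Let $X$ and $X'$ be random vectors and $F\ge1$ a random variable, such that $F$ and all coordinates have second moment at most $P$. Suppose that with probability at least $1-e^{-t}$,*

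$$
\|X\|_\infty\le t^2\quad\text{and}\quad\|X-X'\|_\infty\le t^{-3}.
$$

*Then $E[Fe^{-Q(X)}]=(1+o(1))\,E[Fe^{-Q(X')}]$.*

**Proof.** On the stated event, $|Q(X)-Q(X')|=O(P^3/t)$. Its complement contributes at most $(Pe^{-t})^{1/2}$ to either expectation. By Jensen's inequality, both expectations are at least $e^{-O(P^4)}$. $\square$

**Proof of Theorem 3.2.** We reduce from minimum vertex cover in planar graphs of maximum degree three, which is NP-hard [11]. Let $G$ be such a graph, with $N$ vertices, none of them isolated. Fix a vertex $v_*$. Put $K=N^2$, and let $m$, $J$ and $k$ be fixed powers of $N$, each sufficiently large in terms of the preceding ones. Limits are taken as $N\to\infty$.

*Step 1: the network.* Draw $G$ in $\mathbf Z^2$, with its edges as internally disjoint grid paths. This takes polynomial time and area [22]. Identify $\mathbf Z^2$ with the triangular lattice through a lattice basis, and enlarge the drawing by the factor $10m$. Every path now has even length.

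On each path, at distance $5m$ from one end, replace one step by the other two sides of a lattice triangle. The path then has odd length. Call one of the two new steps *soft*, and call all other steps *rigid*.

The rigid edges form disjoint trees $T_v$, one for each vertex $v$ of $G$. Give $i\in T_v$ the sign $s_i=(-1)^{\operatorname{dist}(i,v)}$, with distance measured in $T_v$. Because the paths have odd length, the two ends of a soft edge have equal signs.

On one branch of each $T_v$, take the sites at distances $3,\dots,2m+2$ from $v$, and attach to each a new neighboring site, called a *leaf*. Thus $T_v$ has $m$ leaves attached to sites of each sign. A leaf carries one variable. Let $W_*$ be the variable of a leaf attached to a site of $T_{v_*}$ with positive sign.

Each site $i\in T_v$ carries $k$ variables. Let $\xi_i$ be their sum, standardized to mean zero and variance one. Put

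$$
X_i=s_i\bar x+\varsigma_v\xi_i,\qquad\bar x=-\frac{Kx_0}{\beta m+K},\qquad\varsigma_v^2=\frac{|T_v|}{2(\beta m+K)}.
$$

Writing $i(l)$ for the site to which leaf $l$ is attached, define the energy by

$$
Q=J\sum_{\{i,j\}\text{ rigid}}(X_i+X_j)^2+K\sum_{\{i,j\}\text{ soft}}(X_i+X_j-s_ix_0)^2+J_0\sum_{l\text{ leaf}}(W_l+X_{i(l)}-y_0)^2.
$$

By Jensen's inequality $Z(1)\ge e^{-EQ}$, so this network is $B$-bounded with $B$ polynomial in $N$. Below, $F$ is either $1$ or $1+W_*$.

*Step 2: replacing the sums by normal variables.* We use the Komlós–Major–Tusnády quantile coupling [16]. Let $\xi$ be a standardized sum of $k$ independent copies of a variable whose moment generating function is finite near zero. Then $\xi$ can be coupled with a standard normal $\xi'$ so that

$$
|\xi-\xi'|\le C(1+\xi^2)/\sqrt k\qquad\text{whenever }|\xi|\le c\sqrt k.
$$

Use this coupling independently at all tree sites, and take $t=k^{1/20}$. By Bernstein's inequality, $|\xi_i|>t$ has probability at most $2e^{-ct^2}$. For a leaf, $W_l>t^2$ has probability at most $Ce^{-t^2}$. Outside these events, $|\xi_i-\xi_i'|=O(t^{-8})$.

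Regard $Q$ as a polynomial in the $X_i$ and the leaf variables. Lemma B.3 applies with a $P$ that is polynomial in $N$, $m$ and $J$ and does not depend on $k$. So taking the $\xi_i$ to be independent standard normals changes $Z(F)$ by a factor $1+o(1)$.

*Step 3: making the trees rigid.* The variables $s_iX_i$, $i\in T_v$, are now independent $N(\bar x,\varsigma_v^2)$. Let $x_v$ be their average. Absorb the rigid part of $e^{-Q}$ into their law. This changes $Z(F)$ by a factor that does not depend on $F$.

The rigid terms involve only differences of the $s_iX_i$, and these are independent of $x_v$. The $x_v$ therefore remain independent, with density proportional to

$$
\exp\{-\beta mx^2-K(x+x_0)^2\}.
$$

Under the new Gaussian law, the means are unchanged and the variances have not increased. The difference of the $s_iX_i$ across a rigid edge has mean zero and variance at most $1/(2J)$.

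Apply Lemma B.3 to the soft and leaf terms, with $X_i'=s_ix_v$ and $t=J^{1/20}$. This time $P$ is polynomial in $N$ and $m$ alone. Gaussian tail bounds show that the differences across all rigid edges are at most $t^{-4}$ with the required probability, and then $|X_i-X_i'|\le t^{-3}$. We may thus replace $X_i$ by $s_ix_v$.

Integrating out the leaves now gives, with the same constant $A$ in both formulas,

$$
\begin{aligned}
Z(1)&=(1+o(1))\,A\int e^{-K\Phi(x)}\prod_vV(x_v)^m\,dx,\\
Z(1+W_*)&=(1+o(1))\,A\int\psi(x_{v_*})\,e^{-K\Phi(x)}\prod_vV(x_v)^m\,dx,
\end{aligned} \tag{B.10}
$$

where

$$
\Phi(x)=\sum_{\{u,v\}\in E(G)}(x_u+x_v-x_0)^2+\sum_v(x_v+x_0)^2.
$$

*Step 4: the two wells.* Since $\log V$ is Lipschitz near $x_0$, we have $\int V^m\ge cV(x_0)^m/m$. Consider the points farther than $m^{-1/(2\nu)}$ from $\{-x_0,x_0\}$. By Lemma B.2, the integrals of $V^m$ and $\psi V^m$ over these points are at most $Cme^{-c\sqrt m}\int V^m$.

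The two remaining intervals have equal mass under $V^m$, because $V$ is even. On each product of such intervals, $K\Phi$ is $O(N^3)$ and varies by $o(1)$. Since $\Phi\ge0$, the rest of $\mathbf R^N$ is negligible when $m$ is a large power of $N$. Up to a common factor and a relative error $o(1)$, the integrals in (B.10) are therefore sums over $x\in\{-x_0,x_0\}^N$.

Identify such an $x$ with the set $\mathcal C=\{v:x_v=x_0\}$, and let $u(\mathcal C)$ be the number of edges that $\mathcal C$ fails to cover. Then

$$
\Phi(x)=x_0^2\big(|E(G)|+4|\mathcal C|+8u(\mathcal C)\big).
$$

The number $|\mathcal C|+u(\mathcal C)$ is at least the minimum size of a cover. So the minimizers of $\Phi$ are exactly the minimum covers. All other sets together have relative weight at most $2^Ne^{-4Kx_0^2}=o(1)$.

By Lemma B.1, the declustering probability of the probe is

$$
\begin{cases}1/\psi(x_0)+o(1),&\text{if every minimum cover contains }v_*,\\[2pt] 1/\psi(-x_0)+o(1),&\text{if no minimum cover contains }v_*.\end{cases}
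$$

These are different constants. If $\varepsilon_0$ is small enough, an algorithm for task 1 or task 2 distinguishes them. So does an algorithm for task 3, applied with and without the probe. Repetition makes the probability of error exponentially small.

*Step 5: finding a minimum cover.* If the test indicates the first case, put $v_*$ in the cover and delete it. Otherwise put its neighbors in the cover, and delete them and $v_*$. When the minimum covers disagree about $v_*$, either choice is optimal. Remove isolated vertices and repeat, solving graphs below a fixed size by exhaustive search. The output is always a vertex cover, and with high probability it is a minimum one.

The construction uses a fixed finite list of real constants: $\gamma$, $g(1)$, $a$, $J_0$, $y_0$, $\beta$, $x_0$, and the mean and variance of $\bar H$. They need not be computable. By the stability established in Lemma B.1, it suffices to know them to within $N^{-C}$, which takes $O(\log N)$ bits. Run the procedure for each of the polynomially many values of these bits, discarding those that give invalid catalogs, and keep the smallest cover found.

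This is a randomized polynomial-time algorithm for vertex cover with one-sided error. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$

**Proof of Corollary 3.3.** Necessity is Theorem 3.2. For sufficiency, recall that if $f$ is an integrable log-concave function on $[0,\infty)$, then the sequence $\int w^kf(w)\,dw/k!$ is log-concave [2]. So the sequences (2.4) are log-concave when $H$ has a log-concave density. For a point mass this is immediate.

Also $q_i(1)/q_i(0)\le EW<\infty$, so $\omega\le C\max_i\kappa_i$, and Theorem 3.1 applies. Rounding the update weights to polynomially many digits changes the law of a run of polynomial length by a negligible amount. $\square$
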